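# Logarithmic Regret for Robust Decentralized Multi-armed Bandits: Adversarial Corruptions and Byzantine Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized cooperative multi-agent multi-armed bandits (DeCMA2B), $V$ agents on a graph learn the same bandit instance. The DeMABAR algorithm of Hu, Wang and Chen is designed to ignore corruption confined to an $\alpha$ fraction of every neighborhood, and to pay additively for the corruption $C$ otherwise. Its regret bound grows as $\ln^2T$ and depends on the smallest neighborhoods in the graph. We obtain both guarantees with regret of order $\ln T$. The logarithmic term and $C$ are divided by the size of the agent's own neighborhood, and the factor $1/(1-2\alpha)$ on $C$ disappears. Communication grows by at most a factor $\ln\ln(VT)$. For Byzantine agents, a second algorithm attains the rate that Hu, Wang and Chen left open. Lower bounds on the complete graph show that the dependence on $T$ and $C$ is optimal, and that a further term, absent from the earlier bounds, is unavoidable.

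## 1 Introduction

Agents that face the same multi-armed bandit can divide the cost of exploration by sharing observations. Sharing also lets an attack on one agent harm the others. Two models describe such attacks. Under *adversarial corruptions*, rewards are altered by a total amount $C$, at no more than a $\beta$ fraction of each neighborhood. In the *Byzantine* model, some agents send arbitrary messages.

Hu, Wang and Chen (2025) study both models. Given a tolerance $\alpha<1/2$ and a collaboration distance $w$, their main theorem bounds the regret of agent $i$ under DeMABAR by

$$
O\left(\frac{1}{1-2\alpha}\left(\sum_{\Delta_k>0}\frac{\ln^2(VT)}{v_i^w\Delta_k}+\frac{K\ln^2(VT)\ln(1/\Delta)}{v_{\min}^w\Delta}+\mathbb I\{\beta>\alpha\}\frac{C}{v_{\min}^w}\right)\right). \tag{1}
$$

Here $v_i^w$ is the smallest neighborhood size near $i$, and $v_{\min}^w$ is the smallest in the graph. Both can be far below the size $n_i$ of the agent's own neighborhood. For example, attaching one leaf to a clique reduces $v_{\min}^1$ to 2. This leads to the question:

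*Can every agent have regret of order $\ln T/n_i$, with no dependence on $C$ when $\beta\le\alpha$ and an additive $C/n_i$ otherwise?*

We show that it can. Tables 1 and 2 compare the results, using $\gamma=1-2\alpha$, $L\asymp\ln(VT)$ and $H=\sum_k1/\max\{\Delta_k,\Delta\}$.

| Method | Network | Leading term | Corruption term | Communication |
|---|---|---|---|---|
| Ghaffari et al. (2024) | centralized | $KL^2/(V\Delta)$ | $C/V$ | $VL$ |
| Hu and Chen (2025) | centralized | $L^2H/V$ | $C/V$ | $VL$ |
| DeMABAR | any | $L^2H/(\gamma v_i^w)$ | $\mathbb I\{\beta>\alpha\}C/(\gamma v^w_{\min})$ | $wVL$ |
| Theorem 1, constant $Q$ | any | $L^{1+1/Q}H/(\gamma n_i)$ | $\mathbb I\{\beta>\alpha\}C/n_i$ | $wVL$ |
| Theorem 1, $Q=\lfloor\log_2L\rfloor$ | any | $LH/(\gamma n_i)$ | $\mathbb I\{\beta>\alpha\}C/n_i$ | $(w+\ln L)VL$ |

*Table 1: Individual regret under adversarial corruptions, for a unique optimal arm.*

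| Method | Leading term | Communication |
|---|---|---|
| Zhu et al. (2023) | $\sum_{\Delta_k>0}\ln T/\Delta_k$ | $VT$ |
| DeMABAR | $\sum_{\Delta_k>0}L^2/(\gamma v_i^1\Delta_k)$ | $VL$ |
| Theorem 2 | $\sum_{\Delta_k>0}\ln T/(\gamma n_i\Delta_k)$ | $V\ln T$ |

*Table 2: Individual regret with Byzantine agents.*

Our contributions are the following.

- For adversarial corruptions, our algorithm RECHECK has regret
$$O\left(\Big(\frac{\ln(VT)}{\gamma n_i}+\ln\frac1\gamma\Big)H+\mathbb I\{\beta>\alpha\}\frac{C}{n_i}\right)$$
plus a latency term $O(w\ln(VL))$. It knows neither $\beta$ nor $C$.
- For Byzantine agents, our algorithm RELAY has leading term $\sum_{\Delta_k>0}\ln T/(\gamma n_i\Delta_k)$ on every graph.
- On the complete graph we prove lower bounds that match the $\ln T$ and $C$ terms, and a lower bound of order $\alpha^2/\Delta$. The latter shows that (1) cannot hold for all $V$.

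## 2 Related Work

**DeCMA2B.** Without attacks, cooperation on graphs is studied by Martínez-Rubio, Kanade and Rebeschini (2019) and by Barnea, Lancewicki and Mansour (2024), among others. Our use of well-connected agents as hubs that others follow comes from Bar-On and Mansour (2019).

**DeCMA2B with Adversarial Corruptions.** The corruption model is due to Lykouris, Mirrokni and Paes Leme (2018). BARBAR (Gupta, Koren and Talwar 2019) samples at random within epochs and lets old corruption fade. Its cooperative descendants (Liu, Li and Li 2021; Ghaffari et al. 2024; Hu and Chen 2025; Hu, Wang and Chen 2025) estimate every arm to high confidence in every epoch, which causes the second logarithm. From this line we take random sampling, fixed epoch lengths, and the use of spare rounds on the best-looking arm. Tsallis-INF (Zimmert and Seldin 2021) has logarithmic regret under corruption for one agent, but updates in every round. Shi (2026) studies how the content of messages amplifies corruption.

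Retesting discarded arms goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016), and the latter intensify a test after a suspicious outcome. Removing sources whose accumulated reports are abnormal appears in Alistarh, Allen-Zhu and Li (2018) and Kane et al. (2023). Our monitor combines these two ideas.

**DeCMA2B with Byzantine Agents.** Vial, Shakkottai and Srikant (2022) block agents that recommend bad arms, and Zhu et al. (2023) use trimmed means. With a trusted server, Mitra et al. (2022) combine elimination with medians and prove an $\Omega(\alpha\sqrt T)$ lower bound. Medians of group means were used against Byzantine workers by Chen, Su and Xu (2017).

## 3 Preliminaries

### 3.1 Problem Setup

**Multi-agent Multi-armed Bandits.** The agents are the nodes of a known connected graph on $[V]$. They play $K$ arms for $T\ge3$ rounds. The reward vectors $r_{i,t}\in[0,1]^K$ are independent across agents and rounds, with mean $(\mu_1,\dots,\mu_K)$. Fix an optimal arm $k^*$. Let $\Delta_k=\mu_{k^*}-\mu_k$, and let $\Delta$ be the smallest positive gap.

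Agent $i$ pulls $k_{i,t}$ in round $t$ and has regret $R_i(T)=\mathbb E\sum_t\Delta_{k_{i,t}}$. After each round it may broadcast to its neighbors. The communication cost is the total number of broadcasts.

**Adversarially corrupted setting.** The adversary sees the past and the current reward vectors, but not the agents' current random choices. It replaces $r_{i,t}$ by $\tilde r_{i,t}$, and agent $i$ observes $\tilde r_{i,t}(k_{i,t})$. By clipping, we may assume $\tilde r_{i,t}\in[0,1]^K$. We write $C$ for a bound on the expectation of $\sum_{i,t}\|\tilde r_{i,t}-r_{i,t}\|_\infty$. The attacked agents form a fixed set containing at most a $\beta$ fraction of every $w$-neighborhood. All agents follow the protocol, and the regret of attacked agents counts too.

**Byzantine setting.** Here $w=1$. A fixed set of agents may send arbitrary, conflicting messages. It contains at most an $\alpha$ fraction of the neighborhood of every normal agent. Normal agents observe true rewards, and only their regret counts.

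### 3.2 Notation

Let $\mathcal N_w(i)$ be the set of agents within distance $w\ge1$ of $i$, including $i$, and let $n_i=|\mathcal N_w(i)|$. The parameters in (1) are $v_i^w=\min_{j\in\mathcal N_w(i)}n_j$ and $v^w_{\min}=\min_jn_j$, so $n_i\ge v_i^w\ge v^w_{\min}$. Set

$$\gamma=1-2\alpha,\qquad L=\lceil4\ln(2KVT)\rceil,\qquad H=\sum_{k=1}^K\frac1{\max\{\Delta_k,\Delta\}}.$$

We have $K\le H\le K/\Delta$. If the optimal arm is unique, then $H\le2\sum_{\Delta_k>0}1/\Delta_k$. We assume $K\le VT$, since our regret bounds are trivial otherwise. Thus $L=O(\ln(VT))$.

An agent *samples* arms with probabilities $p_k$, where $\sum_kp_k\le1$, as follows. Using fresh randomness, it pulls arm $k$ and records the reward with probability $p_k$. With the remaining probability it pulls a designated arm, the *leader*, and records nothing.

## 4 Algorithm

### 4.1 DeCMA2B with Adversarial Corruptions

**Hubs.** Call agent $i$ a *peak* if $n_j\le2n_i$ for all $j\in\mathcal N_w(i)$. Scan the peaks in decreasing order of $n_i$. A peak becomes a *hub* if its $w$-neighborhood is disjoint from those of the earlier hubs. This neighborhood is its *committee*, and each committee runs Algorithm 1.

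Every other agent gets a parent. For a non-peak $i$, the parent is some $j\in\mathcal N_w(i)$ with $n_j>2n_i$. For a peak, it is an earlier hub within distance $2w$. Hubs send each new leader down these parent links. An agent outside all committees pulls the leader of the hub at the end of its parent chain, with a fixed delay of $\lceil w(2+\log_2V)\rceil$ rounds.

**Epochs.** Fix an integer $1\le Q\le\log_2L$, and let $\rho=L^{1/Q}\ge2$. Epoch $m$ has $N_m$ sampling rounds, divided into $140Q$ equal *slots*. Each slot is followed by $2w$ rounds in which all members pull the leader. If the epoch or a block of Algorithm 2 has just ended, these rounds are used for a *poll*. In a poll, the hub collects the recorded sums along a shortest-path tree and returns its instructions.

Each arm is *awake* or *asleep*. It has a budget $u_k^m$ and a width $g_k^m=\sqrt{\lambda/u_k^m}$.

> **Algorithm 1: RECHECK (committee of size $n$)**
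>
> Set $J=\min\{n,4\lfloor\alpha n\rfloor+1\}$, $b=\lfloor n/J\rfloor$, and
> $$\Lambda=2^{11}\Big(\frac{L}{\gamma J}+\ln\frac{4e}\gamma\Big),\qquad\lambda=\frac{200\rho\Lambda}{b},\qquad N_m=8^{m-1}\cdot140Q\big(w+\lceil K\lambda/Q\rceil\big).$$
> Form $J$ disjoint groups of $b$ members. Ungrouped members always pull the leader. Initially all arms are awake, $u_k^1=\lambda$, and the leader $a_1$ is arbitrary. In epoch $m=1,2,\dots$:
>
> 1. Grouped members sample each awake arm $k$ with probability $u_k^m/N_m$, and each sleeping arm as in Algorithm 2. The leader is $a_m$.
> 2. For awake $k$, let $S_j$ be the sum recorded by group $j$ in this epoch. Let $r_k^m$ be the median of the values $S_j/(bu_k^m)$, clipped to $[0,1]$.
> 3. Set $r_*^m=\max_{k\text{ awake}}(r_k^m-3g_k^m)$, and let $a_{m+1}$ attain the maximum.
> 4. An awake arm with $r_*^m-r_k^m\ge8g_k^m$ falls asleep with *margin* $d=r_*^m-r_k^m$. The other awake arms, together with the sleeping arms that raised an alarm, form the set $P_m$ of *promoted* arms. Exactly these are awake in epoch $m+1$.
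> 5. For $k\notin P_m$, set $u_k^{m+1}=u_k^m$. For $k\in P_m$, set
> $$u_k^{m+1}=\min\{\max\{F,4u_k^m\},\,2^{10}u_k^m\},$$
> where $F\in[0,\infty]$ is the largest value for which $\sum_ku_k^{m+1}\le N_{m+1}$.

The new leader is always promoted, so some arm is always awake. The choice $F=0$ is always feasible. Widths and margins are at most 1.

**Monitoring mechanism.** A sleeping arm is tested in *blocks* of consecutive slots. A block has a stage $q\in\{0,\dots,Q\}$, and higher stages use more samples.

> **Algorithm 2: Monitor (one sleep of an arm with budget $u$ and margin $d$)**
>
> Set $U=bu/(200\rho)$, $h=Ud$ and $\psi(y)=\max\{-h,\min\{y,h\}\}$. All groups start *live*, with scores $W_j=0$. In each epoch $m$ of the sleep, set $\theta_m=r_*^{m-1}-d/2$ and $q=0$. Repeat the following while the next block fits in the epoch:
>
> 1. Run a block of $\ell_q=\lceil Q2^{-\min\{q,Q-q\}}\rceil$ slots and *size* $\sigma=U\rho^{q-Q}$. If it has $\tau$ sampling rounds, each grouped member samples the arm with probability $\sigma/(b\tau)$.
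> 2. Let $y_j=S_j-\sigma\theta_m$, where $S_j$ is the sum recorded by group $j$ in the block. The block is *positive* if $\sum_{j\text{ live}}\psi(y_j)\ge0$, and *negative* otherwise.
> 3. If it is negative, set $q\leftarrow\max\{q-1,0\}$.
> 4. If it is positive, set $q\leftarrow\min\{q+1,Q\}$ and add $\psi(y_j)$ to $W_j$ for each live $j$. Groups with $W_j\ge h$ are *muted*: they are not live for the rest of this sleep.
> 5. Raise an alarm and stop if at least $3J/4$ groups are muted, or if the positive blocks of this sleep have total size at least $64U$.

**Robustness when $\beta\le\alpha$.** A stage-0 block may be too small for a median to resist the attacked minority, so the monitor uses a sum. The minority can make this sum positive, but only by raising its own scores. It is muted before it can cause an alarm. A whole sleep costs no more samples than one awake epoch, which saves a logarithmic factor.

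**Robustness when $\beta>\alpha$.** The adversary may now put an optimal arm to sleep. To keep it asleep, the adversary must keep attacking a constant fraction of the rounds. Otherwise the monitor is likely to climb through all stages within one epoch. After an alarm, step 5 of Algorithm 1 lets the arm's budget catch up.

The proof of the following theorem is in Appendix B.

**Theorem 1.** *In DeCMA2B with adversarial corruptions, RECHECK guarantees for every agent $i$*

$$
R_i(T)=O\left(L^{1/Q}\Big(\frac{\ln(VT)}{(1-2\alpha)n_i}+\ln\frac1{1-2\alpha}\Big)H+\mathbb I\{\beta>\alpha\}\frac C{n_i}+w(Q+\ln V)\right).
$$

*For $Q=\lfloor\log_2L\rfloor$, the factor $L^{1/Q}$ is at most 4. The communication cost is $O((w+Q)V\ln(VT))$. If $\beta\le\alpha$, it is $O((w+\min\{K,Q\})V\ln(VT))$ in expectation. All hidden constants are absolute.*

**Remark 1.** Take $Q=\lfloor\log_2L\rfloor$. Compared with (1), Theorem 1 removes a logarithm, replaces $v_i^w$ and $v^w_{\min}$ by $n_i$, and removes $1/\gamma$ from the corruption term. For a unique optimal arm it also removes the $K/\Delta$ term.

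Two of our terms do not appear in (1). The latency term has a counterpart, $(w-1)\ln(wV/\Delta)$, in the proof of (1). The term $H\ln(1/\gamma)$ is independent of $T$, and is absorbed by (1) whenever $\alpha v_i^w\le\ln^2(VT)$ and $\Delta\le1/2$. Theorem 3 shows that a term of this kind is necessary.

**Corollary 1.** *On the complete graph with a unique optimal arm, take $w=1$, $\alpha=1/3$ and $Q=\lfloor\log_2L\rfloor$. Then*

$$R_i(T)=O\left(\sum_{\Delta_k>0}\frac{1}{\Delta_k}\Big(\frac{\ln T}{V}+1\Big)+\mathbb I\{\beta>1/3\}\frac CV+\ln L\right).$$

Here all agents belong to one committee, so the delay term $w\ln V$ is absent.

### 4.2 DeCMA2B with Byzantine Agents

A hub may now be Byzantine, so every agent makes its own decisions. An agent with many neighbors samples too little for its raw data to serve an agent with few neighbors. It therefore passes on its finished estimate instead. Taking medians prevents errors from accumulating along such chains.

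Define the *class* $\nu_i=2^{\lfloor\log_2n_i\rfloor}$, and set

$$b_i=\max\Big\{1,\Big\lfloor\frac{\min\{1/\alpha,\nu_i\}}8\Big\rfloor\Big\},\qquad\lambda_i(x)=\frac{16x}{\gamma\nu_i}+\frac{4\ln(4e/\gamma)}{b_i},$$

with $1/0=\infty$. Agent $i$ splits the agents $j\in\mathcal N_1(i)$ with $\nu_j\le\nu_i$ into fixed groups of size $b_i$, leaving fewer than $b_i$ of them ungrouped.

> **Algorithm 3: RELAY (agent $i$)**
>
> Set $N_m=4^{m-1}(2+\lfloor\log_2V\rfloor)$ and $u_m=N_m/K$. Initially all arms are active and the leader is arbitrary. In epoch $m$:
>
> 1. For $N_m$ rounds, sample each active arm with probability $1/K$. Pull the leader during steps 2 and 3.
> 2. In one round, broadcast the recorded sums $S_{i,k}$, which are 0 for inactive arms.
> 3. In the next $1+\lfloor\log_2V\rfloor$ rounds, the classes take turns in decreasing order. On its turn, agent $i$ assigns to each $j\in\mathcal N_1(i)$ one vote on each arm $k$:
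>    - $r_{j,k}$, if $\nu_j>\nu_i$;
>    - the total of the sums in $j$'s group divided by $b_iu_m$, if $j$ is grouped;
>    - 0 otherwise.
>
>    Missing values count as 0. Agent $i$ broadcasts the medians $r_{i,k}$ of these votes, clipped to $[0,1]$.
> 4. Choose a maximizer of $r_{i,k}$ as the leader. Deactivate every $k$ with $r_{i,k}<\max_{k'}r_{i,k'}-2\sqrt{\lambda_i(L)/u_m}$.

The proof of the next theorem is in Appendix C.

**Theorem 2.** *In DeCMA2B with Byzantine agents, the normal agents running RELAY make $O(V\ln T)$ broadcasts, and every normal agent $i$ has*

$$R_i(T)=O\left(\sum_{\Delta_k>0}\frac{\ln T}{(1-2\alpha)|\mathcal N_1(i)|\Delta_k}+\frac K\Delta\Big(\frac{\ln(KV)}{\gamma n_i}+\ln\frac1\gamma\Big)+\ln(2V)\right).$$

**Remark 2.** Only the first term depends on $T$. It is the expression that Hu, Wang and Chen (2025, Remark 4) quote as a lower bound from Zhu et al. (2023), and whose attainability they leave open.

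### 4.3 Lower Bounds

The following bounds allow unlimited communication. They are proved in Appendix D.

**Theorem 3.** *Consider any algorithm on the complete graph with two arms and gap $\Delta\le1/4$. Let $R$ be its worst-case individual regret over such instances and over the stated adversaries.*

1. *If $\beta\le\alpha$, then $R\ge\dfrac{\ln(\Delta^2T)}{64(\gamma V+2)\Delta}$.*
2. *If $\beta\le\alpha$, $\Delta\le\alpha/32$ and $T\ge\alpha^2/\Delta^2$, then $R\ge2^{-13}\alpha^2/\Delta$.*
3. *If $\beta=1$ and $V\Delta\le C\le V\Delta T$, then $R\ge C/(4V)$.*

*The first two bounds hold for unattacked agents, and hence also in the Byzantine setting.*

**Remark 3.** Part 2 adapts the lower bound of Mitra et al. (2022), which uses the contamination argument of Chen, Gao and Ren (2018). For $\alpha=1/3$, $V=T$ and $\Delta=T^{-1/2}$, it gives regret $\Omega(\sqrt T)$, while (1) tends to zero. So (1) needs an extra term when $V$ is large. Its proof applies a concentration bound to trimming weights that depend on the data.

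For two arms and $T\ge\Delta^{-4}$, Theorem 3 matches Corollary 1 up to constants and the additive $\ln L$, in the stated ranges. For general $K$, the sum $\sum_{\Delta_k>0}\ln T/(V\Delta_k)$ is the rate of Lai and Robbins (1985) for the pooled pulls.

## 5 Conclusion

Immunity to an attacked minority and an additive corruption cost are compatible with logarithmic regret, at a rate set by each agent's own neighborhood. The same leading rate is attainable against Byzantine agents.

Several questions remain. We use separate algorithms for the two models, whereas DeMABAR addresses both. The best regret bound in Theorem 1 can cost a factor $\ln\ln(VT)$ in communication. For small $\alpha$, our horizon-independent term is linear in $\alpha$, while the lower bound is quadratic. Our constants are large, and we have not evaluated the algorithms experimentally.

## Appendix A: Auxiliary Lemmas

A *window* consists of $\tau$ sampling rounds in which disjoint groups of $b$ agents sample arm $k$ with probability $p$. Both $p$ and $\tau$ are known at its start, and its size is $\sigma=bp\tau$. Let $S_j$ be the sum recorded by group $j$. Let $z_j$ be $p$ times the corruption that this group suffers in the window. Probabilities in Lemmas 1 and 2 are conditional on the history before the window.

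**Lemma 1.** *There are variables $\xi_j$ with $|S_j-\sigma\mu_k-\xi_j|\le z_j$ such that, for $|\eta|\le1$ and every set $\mathcal I$ of groups known at the start,*

$$\mathbb E\exp\Big(\eta\sum_{j\in\mathcal I}\xi_j\Big)\le\exp(\eta^2\sigma|\mathcal I|).$$

*Consequently $\mathbb E\xi_j^2\le2\sigma$, and for $0<\epsilon\le2$ and either sign,*

$$\Pr\Big[\pm\sum_{j\in\mathcal I}\xi_j\ge\sigma|\mathcal I|\epsilon\Big]\le\exp(-\sigma|\mathcal I|\epsilon^2/4).$$

*Proof.* Let $I_{i,t}$ indicate that agent $i$ samples $k$ in round $t$. Define $\xi_j$ as the sum, over the group and the window, of

$$(I_{i,t}-p)\tilde r_{i,t}(k)+p\,(r_{i,t}(k)-\mu_k).$$

Then $S_j-\sigma\mu_k-\xi_j=p\sum(\tilde r_{i,t}(k)-r_{i,t}(k))$, which is at most $z_j$ in absolute value.

Condition on the past and on all true and corrupted rewards of round $t$. The $I_{i,t}$ are then independent. Since $e^x\le1+x+x^2$ for $|x|\le1$, the first summand contributes a factor at most $e^{\eta^2p(1-p)}$ per agent. This bound is deterministic. Averaging next over the independent true rewards contributes at most $e^{\eta^2p^2}$ per agent. Iterating over rounds proves the exponential bound. The consequences follow from $\eta\to0$ and $\eta=\pm\epsilon/2$. ∎

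**Lemma 2.** *Suppose there are at most $J$ groups, where $J>0$ is real. Let $x>0$ and $0<g\le1$ satisfy $\sigma g^2\ge16x/(\gamma J)+4\ln(4e/\gamma)$. With probability at least $1-2e^{-x}$, fewer than $\gamma J/4$ groups have $\xi_j>\sigma g$, and fewer than $\gamma J/4$ have $\xi_j<-\sigma g$.*

*Proof.* Put $s=\lceil\gamma J/4\rceil$. There are at most $(eJ/s)^s\le(4e/\gamma)^s$ sets of $s$ groups. By Lemma 1, each side fails with probability at most $(4e/\gamma)^se^{-s\sigma g^2/4}\le e^{-x}$. ∎

## Appendix B: Stochastic Bandits with Adversarial Corruptions

Fix a committee of size $n$, and let $M$ be the epoch containing round $T$. For the analysis, complete this epoch without further corruption. We have $M\le\min\{L,T\}$ and $\sum_{m=2}^MN_m\le8T$. The parameters satisfy

$$J\Lambda\ge2^{11}(L+J),\qquad Ud^2\ge64\Lambda. \tag{2}$$

The second inequality holds because a sleeping arm of width $g$ has $Ug^2=\Lambda$ and $d\ge8g$.

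We treat the two regimes together.

- If $\beta\le\alpha$, let $\mathcal B$ be the set of groups containing an attacked agent, and set $c_m=0$. Then $|\mathcal B|\le\max\{\alpha,1/4\}J\le(1/2-\gamma/4)J$.
- If $\beta>\alpha$, set $\mathcal B=\emptyset$ and $c_m=4C_m/(bJN_m)$. Here $C_m$ is the corruption of grouped members in the sampling rounds of epoch $m$.

Let $c_0=0$, $\tilde c_m=c_{m-1}+c_m$ and $\Gamma=\sum_{m\le M}N_m\tilde c_m$. Since $bJ\ge n/2$,

$$\mathbb E\Gamma\le72\,\mathbb I\{\beta>\alpha\}\,C/n. \tag{3}$$

### B.1 Estimates and alarms

**Lemma 3.** *A sleep with budget $u$ contains at most $268L$ blocks, of total size at most $bu$. Its sampling probability in epoch $m$ is at most $140U/(bN_m)\le u/N_m$.*

*Proof.* Block sizes lie in $[U/L,U]$. By the alarm rule, there are at most $64L$ positive blocks, of total size at most $65U$. Each negative block at stage $q\ge1$ can be matched with a distinct earlier positive block at stage $q-1$. These negative blocks therefore number at most $64L$ and have total size at most $65\rho U$. Since $\ell_0=Q$, there are at most $140L$ blocks at stage 0, of total size at most $140U$. Altogether the size is at most $(205+65\rho)U\le200\rho U=bu$.

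The last claim follows from $\tau=\ell_qN_m/(140Q)$ and $\ell_q\ge Q2^{q-Q}\ge Q\rho^{q-Q}$. ∎

In particular, the sampling probabilities of all arms sum to at most 1.

Number the blocks of a sleep by $f=1,2,\dots$, with sizes $\sigma_f$ and noise variables $\xi_{j,f}$. A group is *live in $f$* if it is live at the start of that block. Let $\mathcal E$ be the event that both of the following hold.

- **(E1)** For every epoch $m$ and awake arm $k$, the conclusion of Lemma 2 holds with $\sigma=bu_k^m$ and $g=g_k^m$.
- **(E2)** For every sleep, every set $\mathcal A$ of its blocks, and every set $\mathcal I$ of groups outside $\mathcal B$,
$$\sum_{f\in\mathcal A}\ \sum_{j\in\mathcal I\text{ live in }f}\Big(\max\{\xi_{j,f},-h/2\}-\frac{\sigma_fd}8\Big)\le\frac{Jh}{16}.$$

**Lemma 4.** $\Pr[\mathcal E]\ge1-1/T$.

*Proof.* In (E1) we have $\sigma g^2=b\lambda\ge\Lambda$, so Lemma 2 applies with $x=L$.

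For (E2), condition on the start of a sleep. Fix $\mathcal I$ and $\mathcal A\subseteq\{1,\dots,268L\}$, with blocks that never occur contributing zero. Let $\eta=d/32$. By (2), $\eta h\ge2\Lambda$, so $e^{-\eta h/2}\le1/2$. Hence

$$e^{\eta\max\{\xi,-h/2\}}\le\tfrac12(1+e^{2\eta\xi})\qquad\text{for all real }\xi.$$

Suppose $s$ groups of $\mathcal I$ are live in block $f$. Multiply this inequality over those groups, expand the product, and apply Lemma 1 to each term. The conditional expectation of the product is at most $e^{4\eta^2\sigma_fs}=e^{\eta s\sigma_fd/8}$.

Iterating over blocks, the exponential of $\eta$ times the left side of (E2) has mean at most 1. The inequality thus fails with probability at most $e^{-\eta Jh/16}\le e^{-J\Lambda/8}$. By (2), a union bound over the at most $2^{268L+J}$ choices gives failure probability at most $e^{-L}$.

There are at most $KM$ estimates and $KM$ sleeps, and $3KMe^{-L}\le1/T$. ∎

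Define $D_m=\mu_{k^*}-r_*^m$.

**Lemma 5.** *On $\mathcal E$, every awake arm satisfies $|r_k^m-\mu_k|\le g_k^m+c_m$. Moreover:*

1. *$0\le\Delta_{a_{m+1}}\le D_m+c_m$;*
2. *$D_m\le D_{m-1}+\tilde c_m$ for $m\ge2$;*
3. *$D_m\le4g_{k^*}^m+c_m$ if $k^*$ is awake in epoch $m$.*

*Proof.* At most $(1/2-\gamma/4)J$ groups have $z_j>\sigma c_m$. If $\beta\le\alpha$, this holds because such groups belong to $\mathcal B$. If $\beta>\alpha$, it follows from $\sum_jz_j\le\sigma Jc_m/4$. Together with (E1), fewer than half of the group averages exceed $\mu_k+g_k^m+c_m$. The lower side is symmetric. This proves the estimate, and claims 1 and 3 follow from the definition of $r_*^m$.

For claim 2, the arm $a=a_m$ was promoted, so $g_a^m\le g_a^{m-1}/2$. Therefore

$$r_*^m\ge\mu_a-4g_a^m-c_m\ge\mu_a-2g_a^{m-1}-c_m\ge r_*^{m-1}-\tilde c_m.\qquad∎$$

The next lemma shows that an alarm certifies corruption.

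**Lemma 6.** *On $\mathcal E$, suppose arm $k$ falls asleep at the end of epoch $m_0$ with margin $d$, and this sleep ends with an alarm in epoch $m$. Then $d<600\sum_{s=m_0}^mc_s$. In particular, no alarm occurs if $\beta\le\alpha$.*

*Proof.* Suppose instead that $\bar c:=\sum_{s=m_0}^mc_s\le d/600$. For $m_0<s\le m$, Lemma 5 gives

$$\theta_s\ge r_*^{m_0}-2\bar c-\frac d2=r_k^{m_0}+\frac d2-2\bar c\ge\mu_k+\frac{3d}8-3\bar c\ge\mu_k+\frac d4.$$

Thus, in every block and for $j\notin\mathcal B$,

$$\psi(y_j)\le-\frac{\sigma d}4+\max\{\xi_j,-h/2\}+z_j.$$

Indeed, the right side is at least $y_j$, and it is at least $-h$ because $\sigma d\le h$.

By Lemma 3, the sum of $z_j$ over all blocks and all $j\notin\mathcal B$ is at most $35UJ\bar c\le Jh/16$. Apply (E2) to the set $\mathcal A$ of positive blocks up to any moment of the sleep. For every $\mathcal I$ disjoint from $\mathcal B$, this gives

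$$\sum_{j\in\mathcal I}W_j\le\frac{Jh}8-\frac d8\sum_{f\in\mathcal A}\sigma_f\,\big|\{j\in\mathcal I\text{ live in }f\}\big|. \tag{4}$$

First let $\mathcal I$ be the muted groups outside $\mathcal B$. Each has $W_j\ge h$, so there are at most $J/8$ of them. Fewer than $5J/8$ groups are therefore muted in total, and the first alarm condition fails. Also, at least $3J/8$ groups outside $\mathcal B$ remain live throughout.

Now let $\mathcal I$ contain all groups outside $\mathcal B$. Scores never exceed $2h$, and $\sum_jW_j\ge0$ because only positive blocks are added. If the second alarm condition held, (4) would give

$$0\le\sum_jW_j\le2h\cdot\frac J2+\frac{Jh}8-\frac d8\cdot64U\cdot\frac{3J}8<0.$$

Neither condition can hold, which is a contradiction. ∎

If $k^*$ sleeps in epoch $m$ with margin $d$, put $\delta_m=\mu_{k^*}-\theta_m=D_{m-1}+d/2$. For $\beta>\alpha$, let $\mathcal M_m$ be the event that $k^*$ sleeps in epoch $m$, that $\delta_m\ge\max\{d/4,192c_m\}$, and that $k^*$ raises no alarm in this epoch. For $\beta\le\alpha$, let $\mathcal M_m=\emptyset$.

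**Lemma 7.** *Conditionally on the history before epoch $m$, $\Pr[\mathcal M_m]\le1/32$.*

*Proof.* We may assume that $\beta>\alpha$, that $k^*$ sleeps, and that $\delta:=\delta_m\ge d/4$. These facts are determined before the epoch. Since $r_*^{m-1}\ge-3$, we have $\delta\le5$.

*Time spent in negative blocks.* Suppose there is no alarm. Since $\ell_q\le Q$, the blocks cover at least $139Q$ slots. Positive blocks at stage $Q$ cover at most $64Q$ slots. For $q<Q$, the number of positive blocks at stage $q$ exceeds the number of negative blocks at stage $q+1$ by at most one. Also $\ell_q\le2\ell_{q+1}$ and $\sum_{q<Q}\ell_q\le5Q$. If negative blocks cover $s$ slots, it follows that $139Q\le69Q+3s$. They therefore cover at least $N_m/6$ sampling rounds.

Call a block *attacked* if $\sum_jz_j\ge J\sigma\delta/64$. An attacked block of $\tau$ rounds contains corruption at least $bJ\tau\delta/64$. Attacked blocks thus cover at most $16c_mN_m/\delta$ rounds. On $\mathcal M_m$ this is at most $N_m/12$, so unattacked negative blocks cover at least $N_m/12$ rounds.

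*Probability that a block is unattacked and negative.* Condition on the start of a block. More than $J/4$ groups are live. Write a bar for the average over live groups, and put $x=\sigma\delta$. We have $y_j\ge x+\xi_j-z_j$, and an unattacked block has $\bar z\le x/16$.

**Case 1: $x\le h/2$.** Since $(\xi-h/2)^+\le\xi^2/(2h)$,

$$\psi(y_j)\ge x+\xi_j-z_j-\frac{\xi_j^2}{2h}.$$

An unattacked negative block therefore has $\bar\xi\le-x/4$ or $\overline{\xi^2}\ge hx$. By Lemma 1, (2) and $\sigma\ge U/L$, the first event has probability at most $e^{-J\sigma\delta^2/256}\le e^{-32}$. By Markov's inequality, the second has probability at most $2/(h\delta)\le1/(8\Lambda)$.

**Case 2: $x>h/2$.** For $z\ge0$ we have $\psi(x-z)\ge\psi(x)(1-2z/x)$. For $z\le x$, this follows from concavity of $\psi$ on $[0,\infty)$. For $z>x$, it follows from $\psi(x-z)\ge\max\{x-z,-h\}$. Since $\psi$ is nondecreasing and 1-Lipschitz,

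$$\overline{\psi(y)}\ge\tfrac78\psi(x)-\overline{|\xi|}\ge\tfrac7{16}h-\overline{|\xi|}.$$

An unattacked negative block therefore has $\overline{\xi^2}\ge h^2/16$. This has probability at most $32\sigma/h^2\le1/(2\Lambda)$.

In both cases the probability is at most $1/384$. Each block's length is known at its start, so unattacked negative blocks cover at most $N_m/384$ rounds in expectation. Markov's inequality completes the proof. ∎

### B.2 Recovery of the optimal arm

Let $X_m=g_{k^*}^m$ if $k^*$ is awake in epoch $m$, and $X_m=g_{k^*}^m+D_{m-1}^+$ otherwise. This quantity is determined before epoch $m$, with $X_1=1$ and $X_m\le5$. With $\varepsilon=2^{-17}$, define

$$Y_m=(X_m-\varepsilon\Delta)^+,\qquad Y=\sum_{m\le M}N_mY_m,\qquad Z=\sum_{m<M}\sum_{k\in P_m}\Delta_ku_k^{m+1}.$$

On $\mathcal E$, Lemma 5 gives

$$D_m\le4X_m+\tilde c_m\le4Y_m+\Delta/2+\tilde c_m. \tag{5}$$

We bound $Z$ in terms of $Y$, and then $Y$ in terms of a small multiple of $Z$.

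**Lemma 8.** *On $\mathcal E$, $Z\le2^{14}Y+O(\lambda H+\Gamma)$.*

*Proof.* Let $k\in P_m$ have $\Delta_k>0$, and let $m_0\le m$ be the last epoch in which it was awake. Its budget is constant on $[m_0,m]$. By Lemma 5,

$$\Delta_k\le D_{m_0}+(r_*^{m_0}-r_k^{m_0})+g_k^m+c_{m_0}.$$

The difference in parentheses is below $8g_k^m$ if $m_0=m$. Otherwise it is below $600\sum_{s=m_0}^mc_s$, by Lemma 6. Using (5) and $\Delta\le\Delta_k$, we obtain

$$\Delta_k\le18g_k^m+8Y_{m_0}+1204\sum_{s=m_0}^m\tilde c_s.$$

**Case 1: $\Delta_k\le36g_k^m$.** Then $u_k^{m+1}=O(\lambda/\Delta_k^2)$. Budgets at least quadruple at each promotion, so these promotions contribute $O(\lambda H)$ to $Z$.

**Case 2: $\Delta_k>36g_k^m$.** Then

$$\Delta_ku_k^{m+1}\le2^{10}\sum_{s=m_0}^mu_k^s\,(16Y_s+2408\tilde c_s).$$

For a fixed arm, the intervals $[m_0,m]$ of different promotions are disjoint. Since $\sum_ku_k^s\le N_s$, these promotions contribute at most $2^{14}Y+O(\Gamma)$. ∎

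**Lemma 9.** $\mathbb EY=O(N_1+\lambda H+\mathbb E\Gamma)$.

*Proof.* We first show that on $\mathcal E$, for $m<M$,

$$N_{m+1}Y_{m+1}\le\Big(\frac14+8\,\mathbb I\{\mathcal M_m\}\Big)N_mY_m+193N_{m+1}\tilde c_m+2B_m, \tag{6}$$

where $B_m=\sum_{k\in P_m}u_k^{m+1}g_k^{m+1}\,\mathbb I\{g_k^{m+1}>\varepsilon\Delta\}$.

**Case 1: $k^*$ is promoted.** Then $X_{m+1}=g_{k^*}^{m+1}$. If its budget grows by the full factor $2^{10}$, then $Y_{m+1}\le Y_m/32$, and (6) holds.

Otherwise $F$ is finite, $u_{k^*}^{m+1}\ge F$, and $\sum_ku_k^{m+1}=N_{m+1}$. Arms whose budgets grow by a factor at most 4 have total new budget at most $N_{m+1}/2$. Every other arm is promoted and has $u_k^{m+1}\le F$, hence $g_k^{m+1}\ge X_{m+1}$. These other arms have total budget at least $N_{m+1}/2$. If $Y_{m+1}>0$, their widths exceed $\varepsilon\Delta$, and so $N_{m+1}Y_{m+1}\le2B_m$.

**Case 2: $k^*$ falls asleep.** By Lemma 5, $8g_{k^*}^m\le r_*^m-r_{k^*}^m\le g_{k^*}^m+2c_m$. Therefore $X_{m+1}\le5g_{k^*}^m+c_m\le6c_m$. This case requires $c_m>0$, so $k^*$ never sleeps when $\beta\le\alpha$.

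**Case 3: $k^*$ stays asleep.** By Lemma 5, $X_{m+1}\le X_m+\tilde c_m$, which proves (6) on $\mathcal M_m$. Outside $\mathcal M_m$ there are two possibilities.

- If $\delta_m<d/4$, then $-c_{m-1}\le D_{m-1}<-d/4$. Hence $X_m\le d/8\le c_{m-1}$.
- If $d/4\le\delta_m<192c_m$, then $X_m\le d/8+D_{m-1}^+\le\delta_m<192c_m$.

In both, $X_{m+1}\le193\tilde c_m$. This proves (6).

Next we bound $\sum_mB_m$. For arm $k$, the quantity $ug=\lambda/g$ at least doubles at each promotion. The terms with $g>\varepsilon\max\{\Delta_k,\Delta\}$ therefore sum to at most $2\lambda/(\varepsilon\max\{\Delta_k,\Delta\})$. The remaining terms have $g\le\varepsilon\Delta_k$. By Lemma 8, on $\mathcal E$,

$$2\sum_{m<M}B_m\le\frac{4\lambda H}\varepsilon+2\varepsilon Z\le\frac Y4+O(\lambda H+\Gamma).$$

Now sum (6) on $\mathcal E$, and use $Y_{m+1}\le5$ outside $\mathcal E$. Since $Y_m$ is determined before epoch $m$, Lemma 7 gives $\mathbb E[\mathbb I\{\mathcal M_m\}Y_m]\le\mathbb EY_m/32$. Hence

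$$\mathbb EY\le N_1+\tfrac34\,\mathbb EY+O(\lambda H+\mathbb E\Gamma)+40T\Pr[\mathcal E^c].$$

The variable $Y$ is bounded, so we may rearrange and apply Lemma 4. ∎

### B.3 Proof of Theorem 1

**Regret within a committee.** We bound the sum of an agent's conditional expected gaps. The event $\mathcal E^c$ contributes at most 1 to its expectation.

On $\mathcal E$, sampling an awake arm in epoch $m$ costs $\Delta_ku_k^m$. By Lemma 3, a sleep costs no more than the awake epoch before it. All sampling thus costs at most $2(K\lambda+Z)$.

Every gap is zero or at least $\Delta$, so Lemma 5 and (5) give $\Delta_{a_{m+1}}\le8Y_m+4\tilde c_m$. Including communication rounds, epoch $m$ lasts at most $3N_m$ rounds. Pulling the leader in every round would therefore cost at most $3N_1+O(Y+\Gamma)$.

Combining Lemmas 8 and 9 with (3) and $N_1=O(K\lambda+wQ)$, the regret is

$$O\big(\lambda H+\mathbb I\{\beta>\alpha\}C/n+wQ\big). \tag{7}$$

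We have $1/b\le2J/n\le8\alpha+2/n$, $\ln(4e/\gamma)\le3/\gamma$ and $2\alpha\le\ln(1/\gamma)$. Hence

$$\lambda=O\Big(L^{1/Q}\Big(\frac L{\gamma n}+\ln\frac1\gamma\Big)\Big).$$

**Regret on the graph.** A member $i$ of a committee of size $n$ has $n\ge n_i/2$, because the hub is a peak. For any other agent $i$, the parent chain has at most $\log_2V$ links of length at most $w$, followed by at most one of length at most $2w$. It ends at a hub with $n\ge n_i$. Agent $i$ replays that hub's leaders, so its regret is at most (7) plus its delay.

**Communication.** Each member broadcasts at most twice per poll, and a committee holds at most $140QL$ polls. Each parent link is used once per epoch, at a cost of at most $2w$. The total is $O((w+Q)VL)$.

If $\beta\le\alpha$, then on $\mathcal E$ each arm sleeps at most once, by Lemma 6. Lemma 3 then bounds the number of polls by $L+268KL$. There are never more than $T$ polls, so $\mathcal E^c$ adds at most one in expectation. ∎

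## Appendix C: Byzantine Setting

**Lemma 10.** *Fix an epoch $m$ and $x\ge1$, and put $g_i=\sqrt{\lambda_i(x)/u_m}$. With probability at least $1-2KVe^{-x}$, the following hold for all normal $i$ and all arms $k$:*

1. *$r_{i,k}\le\mu_k+g_i$;*
2. *$r_{i,k}\ge\mu_k-g_i$, provided $k$ is active at every normal agent.*

*Proof.* Realize the sampling by drawing a uniform index in $[K]$ and recording the reward only if that arm is active. For normal $j$, let $\bar S_{j,k}$ be the sum it would record if $k$ were active. Then $S_{j,k}\le\bar S_{j,k}$, with equality for active $k$.

For each arm and each normal $i$ with $g_i\le1$, apply Lemma 2 to the sums $\bar S$ in those groups of $i$ that contain only normal agents. Use $J=n_i/b_i$ and $\sigma=b_iu_m$, for which the hypothesis holds by the definition of $\lambda_i$. With the stated probability, fewer than $\gamma n_i/4$ votes from these groups violate claim 1. Under the proviso of claim 2, the same holds for claim 2.

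Call a vote *spoiled* if it uses a message sent by a Byzantine agent or belongs to an ungrouped agent of class at most $\nu_i$. If $b_i=1$, at most $\alpha n_i$ votes are spoiled. If $b_i>1$, at most $b_i\alpha n_i+b_i\le n_i/4$ are spoiled. In either case the number is at most $(1/2-\gamma/4)n_i$.

We now induct over classes in decreasing order. If $g_i>1$, both claims follow from clipping. Otherwise, every normal neighbor $j$ of higher class has $g_j\le g_i$, so its vote satisfies both claims by induction. Thus fewer than half of all votes violate claim 1, and likewise for claim 2. The clipped median satisfies both. ∎

**Proof of Theorem 2.** Let $\mathcal E'$ be the event that Lemma 10 holds with $x=L$ in every epoch. Its probability is at least $1-1/T$. On $\mathcal E'$, induction over epochs shows that no normal agent deactivates $k^*$.

On this event, an arm that survives epoch $m$ at agent $i$ has $\Delta_k\le4\sqrt{\lambda_i(L)/u_m}$. For $\Delta_k>0$ this gives $u_{m+1}\le64\lambda_i(L)/\Delta_k^2$. Summing the geometric sequence, sampling costs at most

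$$N_1+O\Big(\sum_{\Delta_k>0}\frac{\lambda_i(L)}{\Delta_k}\Big).$$

Let $a$ be the leader that agent $i$ chooses after epoch $m$, and put $\lambda^0=\lambda_i(\ln(2KV))$. For $y\ge1$, apply Lemma 10 with $x=y\ln(2KV)$. Since $\lambda_i(x)\le y\lambda^0$,

$$\Pr\big[\mathcal E',\ \Delta_a^2>4y\lambda^0/u_m\big]\le2^{1-y}.$$

Integrating this tail, and using $\Delta_a\le\Delta_a^4/\Delta^3$, gives

$$\mathbb E\big[\Delta_a\mathbb I\{\mathcal E'\}\big]=O\left(\min\Big\{\sqrt{\frac{\lambda^0}{u_m}},\ \frac{(\lambda^0)^2}{u_m^2\Delta^3}\Big\}\right).$$

This leader is used for at most $2N_{m+1}=8Ku_m$ rounds. Use the first bound when $u_m\le\lambda^0/\Delta^2$, and the second otherwise. Both resulting sums are geometric and are $O(K\lambda^0/\Delta)$. The first epoch costs $O(\ln(2V))$.

Finally, $\nu_i>n_i/2$ and $1/b_i\le16\max\{\alpha,1/\nu_i\}$. Hence

$$\lambda^0=O\Big(\frac{\ln(KV)}{\gamma n_i}+\ln\frac1\gamma\Big),\qquad\lambda_i(L)=O\Big(\frac{\ln T}{\gamma n_i}+\lambda^0\Big).$$

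This proves the regret bound. Each normal agent broadcasts twice in each of $O(\ln T)$ epochs. ∎

## Appendix D: Lower Bounds

Arm 1 always pays $1/2$. In instance $\pm$, arm 2 has mean $1/2\pm\Delta$. In parts 1 and 2 it is Bernoulli, and the KL divergence between its two laws is at most $4\Delta^2/(1/4-\Delta^2)\le32\Delta^2$.

**Part 1.** Choose disjoint sets $A_+$ and $A_-$ of $\lfloor\alpha V\rfloor$ agents each. The number $v$ of remaining agents satisfies $1\le v\le\gamma V+2$. In instance $-$, the adversary shows $A_+$ independent rewards from instance $+$. In instance $+$, it shows $A_-$ independent rewards from instance $-$.

Only the remaining agents have different observation laws in the two instances. In instance $-$, each of them pulls arm 2 at most $R/\Delta$ times in expectation. By the chain rule, the KL divergence between the two laws of the full history is at most $x:=32v\Delta R$.

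The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to the event that a fixed remaining agent pulls arm 2 at least $T/2$ times. This gives $2R\ge\Delta Te^{-x}/4$. Hence $e^{2x}\ge xe^x\ge\Delta^2T$, which is the claimed bound.

**Part 2.** Put $\epsilon=\alpha/8$ and $\tau=\lfloor\alpha^2/(1024\Delta^2)\rfloor$. Then $\alpha^2/(2048\Delta^2)\le\tau\le T$. Let $P_\pm$ be the law of one agent's rewards for arm 2 in rounds $1,\dots,\tau$. By Pinsker's inequality, their total variation distance is at most $4\Delta\sqrt\tau\le\epsilon$.

The measure $(1-\epsilon)\max\{P_+,P_-\}$ therefore has mass at most 1. Extending it to a probability measure gives laws $P'_\pm$ with

$$(1-\epsilon)P_++\epsilon P'_+=(1-\epsilon)P_-+\epsilon P'_-.$$

Attack each agent independently with probability $\epsilon$, replacing its sequence by a draw from $P'_\pm$. The first $\tau$ rounds then have the same law in both instances. In one of them, a fixed agent $i$ pulls the wrong arm at least $\tau/2$ times in expectation.

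By Markov's inequality, more than $\alpha V$ agents are attacked with probability at most $1/8$. Agent $i$ is attacked with probability at most $1/16$. Some fixed admissible set that excludes $i$ thus forces at least $5\tau/16$ wrong pulls in expectation. The regret is at least $5\Delta\tau/16\ge2^{-13}\alpha^2/\Delta$.

**Part 3.** Let arm 2 be deterministic. For the first $\tau=\lfloor C/(V\Delta)\rfloor$ rounds, change its reward to $1/2$ at every agent. This costs at most $C$ and makes the two instances indistinguishable during those rounds. In one of them, the regret of a fixed agent is at least $\Delta\tau/2\ge C/(4V)$. ∎
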